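# Kernel Interpolation and Its Bagging under Arbitrary Distributions: Dimension-Free Risk Bounds for Laplace and Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation with the Laplace kernel or a ReLU neural tangent kernel predicts reasonably well from noisy labels, although its kernel matrix can be arbitrarily ill-conditioned. Existing explanations of this *tempered overfitting* replace the kernel features by independent random variables or restrict the design. In this paper, we bound the risk for every input distribution. For the Laplace kernel, in every dimension and for every bandwidth and sample size $n$, the expected excess risk is at most $2\sigma^2+2\|f^*\|_K^2/(n+1)$, where $\sigma^2$ is the Bayes risk and $f^*$ is the regression function. The factor $2$ of $\sigma^2$ is optimal. The same bound holds for ReLU neural tangent kernels with an input bias on spheres, with a constant depending only on the depth. The main tool is a deterministic inequality that limits the influence of one label on all leave-one-out predictions. Combining it with a quadrature rule, we prove that averaging interpolants over random subsamples attains minimax rates, both over arbitrary distributions and over Sobolev classes in fixed dimension.

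**Keywords.** Kernel interpolation, tempered overfitting, bagging, Laplace kernel, neural tangent kernel

## 1. Introduction

Predictors that fit their training data exactly are common in machine learning. A basic example is minimal norm kernel interpolation (KI), which also describes infinitely wide neural networks trained to zero loss from a zero initial function [16]. Experiments show that KI with the Laplace kernel tolerates label noise well [3], although it is inconsistent in fixed dimension [26].

Mallinar et al. [21] called overfitting *tempered* when the risk stays bounded without converging to the Bayes risk. From experiments and a non-rigorous risk formula, they predicted this behavior for the Laplace kernel and the ReLU neural tangent kernel (NTK). Their formula treats the kernel eigenfunctions as independent Gaussian variables. Without such a model, the best general variance bound that we know in fixed dimension grows like a power of the sample size [1]. This leaves a first question: *is the risk of KI bounded, and for which distributions?*

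A second question concerns bagging. In high-dimensional linear models, averaging interpolants over random subsamples is asymptotically equivalent to ridge regression, and Patil and Du [25] conjectured an extension to kernels. The nonparametric counterpart is: *does bagging alone make KI minimax optimal?*

There are three obstacles. First, a general distribution produces clusters at all scales, so the smallest eigenvalue of the kernel matrix gives no useful bound. Second, operator concentration requires a positive regularization parameter. Third, packing arguments lose factors that are exponential in the dimension.

Our approach is to fix one sample and weight every other sample by its inverse distance to it. The weighted kernel matrix then dominates a Hadamard square. We bound this square from below by leave-one-out power functions, and no eigenvalue estimate is needed. The contributions are as follows.

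- **A deterministic inequality.** For the Laplace kernel and any finite point set, the squared weights that one label receives in all leave-one-out predictions sum to at most $2$. For the NTK, the bound depends only on the depth.
- **Distribution-free risk bounds.** The variance of KI is at most a constant times the Bayes risk, for every distribution, dimension and sample size. Among the kernels $e^{-|x-x'|^\gamma}$, this holds exactly when $\gamma\le1$.
- **Optimality of bagging.** Bagged KI attains the minimax rate $n^{-1/2}$ over arbitrary distributions. On $\mathbb S^d$ it attains the Sobolev rate $n^{-2s/(2s+d)}$ for $(d+1)/2\le s\le d+1$. Neither bound has a logarithmic factor.

Section 2 introduces the estimators. Section 3 states the results and compares them with earlier work. Section 4 gives examples that show their limits, and Section 5 contains the proofs.

## 2. Bagging for Kernel Interpolation

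Let $D=\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $Ey^2<\infty$ and $x$ has law $\rho$. Write
$$
f^*(x)=E[y\mid x],\qquad \sigma^2(x)=\operatorname{Var}(y\mid x),\qquad \sigma^2=\int\sigma^2(x)\,d\rho(x).
$$
The risk of a predictor $f$ is $\sigma^2+\|f-f^*\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$. We use $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product.

### 2.1. Kernel interpolation

**Definition 2.1.** A kernel $K$ is *admissible* if it has one of the following forms.

- **(L)** $K(x,x')=e^{-|x-x'|/\tau}$ on $\mathbb R^p$, with $\tau>0$.
- **(S)** $K(x,x')=\sum_{m\ge0}a_m\langle x,x'\rangle^m$ on the unit sphere of $\mathbb R^p$, where all $a_m>0$, $\sum_m a_m=1$, and $a_m=am^{-3/2}+O(m^{-5/2})$ for some $a>0$.

The NTK of a ReLU network with $L$ hidden layers and input $(x,1)/\sqrt2$, $|x|=1$, is given by the following recursion [16, 6]. Put
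$$
\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
$$
With $u=\langle x,x'\rangle$ and $F_0=\Sigma_0=(1+u)/2$, set
$$
\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad F_l=F_{l-1}\,\kappa_0(\Sigma_{l-1})+\Sigma_l .
$$

**Lemma 2.2.** For every $L\ge1$, the normalized NTK $F_L/(L+1)$ is of type (S).

Let $(\mathcal H,\|\cdot\|_K)$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$. Admissible kernels are strictly positive definite and satisfy $K(x,x)=1$ and $1-K(x,x')\le C|x-x'|$. For type (L), $\mathcal H$ is the Sobolev space $H^{(p+1)/2}(\mathbb R^p)$ [31]. On $\mathbb S^d$, both types give $H^{(d+1)/2}(\mathbb S^d)$ [6, 8].

With $\Phi=(K(x_i,x_j))_{i,j}$ and its pseudoinverse $\Phi^+$, KI is defined by
$$
f_D=\sum_{i=1}^n y_i\ell_i,\qquad (\ell_i(x))_i=\Phi^{+}(K(x,x_i))_i .
$$
This is the interpolant of minimal norm, with labels averaged at repeated inputs. Let $P_m$ be the orthogonal projection of $\mathcal H$ onto the span of $K_{x_1},\dots,K_{x_m}$, with $P_0=0$. Then $\sum_i f(x_i)\ell_i=P_nf$ for $f\in\mathcal H$.

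### 2.2. Bagged kernel interpolation

> **Algorithm 1.**
>
> **Inputs:** the data $D$, a subsample size $k\le n$, and a number of bags $N$.
>
> **Subsampling:** independently draw $N$ uniformly random $k$-subsets of $\{1,\dots,n\}$. Let $D_1,\dots,D_N$ be the corresponding data sets.
>
> **Output:** $\bar f_{k,N}=N^{-1}\sum_{l=1}^N f_{D_l}$.

We will see that the role of a ridge parameter is played by
$$
\lambda_k=\frac2k\,\sup_{x\in\operatorname{supp}\rho}E\big\|(I-P_{\lfloor k/2\rfloor})K_x\big\|_K^2\ \le\ \frac2k. \tag{2.1}
$$

### 2.3. Parameter selection

If $|y|\le M$, the size $k$ can be chosen by hold-out validation. Run Algorithm 1 on half of the data for $k=1,2,4,\dots$, clip the outputs to $[-M,M]$, and select the one with the smallest squared error on the other half. By [13, Theorem 7.1], the expected excess risk is at most twice that of the best candidate, plus $O(M^2\log\log n/n)$. The rates below are therefore attainable without knowing the smoothness or the intrinsic dimension.

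## 3. Theoretical Verifications

### 3.1. Stability analysis

Fix arbitrary points $x_0,\dots,x_n$, with repetitions allowed. For $i\ne j$, let $w_{ji}$ be the weight of the $i$th label in the prediction at $x_j$ when KI is fitted to all samples except the $j$th.

**Theorem 3.1.** Let $K$ be admissible. For every dimension, every point set and every index $i$,
$$
J_i:=\sum_{j\ne i}w_{ji}^2\le C_K. \tag{3.1}
$$
Moreover, for every $f\in\mathcal H$,
$$
\sum_{j=0}^n\Big(f(x_j)-\sum_{i\ne j}w_{ji}f(x_i)\Big)^2\le C_K\|f\|_K^2. \tag{3.2}
$$
For type (L), $C_K=2$. For type (S), $C_K$ depends only on the sequence $(a_m)$.

The direction of summation in (3.1) matters. The squared weights of a single prediction can sum to order $n$, as they do in Example 4.3. For independent samples, exchangeability turns a bound for each label into a bound for the average prediction.

**Theorem 3.2.** Let $K$ be admissible. For every distribution and every $n\ge1$,
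$$
E\Big\|f_D-\sum_{i=1}^n f^*(x_i)\ell_i\Big\|_\rho^2=E\big[\sigma^2(x_0)J_0\big]\le C_K\sigma^2, \tag{3.3}
$$
where $x_0$ is a further independent draw from $\rho$. If $f^*\in\mathcal H$, then
$$
E\|f_D-f^*\|_\rho^2\le C_K\Big(\sigma^2+\frac{\|f^*\|_K^2}{n+1}\Big). \tag{3.4}
$$

Thus the expected risk of Laplace interpolation is at most three times the Bayes risk, plus $2\|f^*\|_K^2/(n+1)$. The distribution may have atoms, heavy tails or singular support, and the noise may be heteroscedastic.

For $0<\gamma\le1$, a finite set with the metric $|x-x'|^\gamma$ embeds isometrically in a Euclidean space [28]. Hence both theorems also hold for $e^{-|x-x'|^\gamma/\tau}$, with $C_K=2$.

Under a weak local condition, the excess risk does not vanish. Call $x\in\operatorname{supp}\rho$ a *doubling point* if
$$
\limsup_{t\to0}\frac{\rho(B(x,2t))}{\rho(B(x,t))}<\infty .
$$
Almost every point is doubling if $\rho$ has a density on $\mathbb R^p$ or on a smooth submanifold.

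**Corollary 3.3.** Let $K$ be admissible, $f^*\in\mathcal H$ and $\inf_x\sigma^2(x)>0$. Suppose that $\rho$ has no atoms and that its doubling points have positive measure. Then
$$
0<\liminf_{n\to\infty}E\|f_D-f^*\|_\rho^2\le\limsup_{n\to\infty}E\|f_D-f^*\|_\rho^2\le C_K\sigma^2 .
$$

### 3.2. Approximation rate analysis

Define $T:\mathcal H\to\mathcal H$ by $Tf=\int f(x)K_x\,d\rho(x)$. We use the source condition
$$
f^*=T^{(\alpha-1)/2}h,\qquad \|h\|_K\le R,\qquad 1\le\alpha\le2. \tag{3.5}
$$
For $\alpha=1$ it means $\|f^*\|_K\le R$.

**Theorem 3.4.** Let $K$ be admissible and assume (3.5). For every distribution and all $k\le n$ and $N\ge1$,
$$
E\|\bar f_{k,N}-f^*\|_\rho^2\le R^2\lambda_k^{\alpha}+C_K\Big(\frac kn+\frac1N\Big)\Big(\sigma^2+\frac{R^2}{k+1}\Big).
$$

The first corollary makes no assumption on $\rho$.

**Corollary 3.5.** If $\|f^*\|_K\le R$, $k=\lceil R\sqrt n/\sigma\rceil\le n$ and $N\ge n/k$, then
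$$
E\|\bar f_{k,N}-f^*\|_\rho^2\le(2+2C_K)\frac{R\sigma}{\sqrt n}+2C_K\frac{\sigma^2+R^2}{n}.
$$

The order $n^{-1/2}$ is minimax over all dimensions and distributions. To see this, let $\rho$ be uniform on $m\asymp\sqrt n$ orthonormal vectors. Their kernel matrix dominates $cI$ with $c>0$ independent of $m$. The ball of radius $R$ therefore realizes every pattern of values $\pm R\sqrt{c/m}$, and Assouad's lemma with Gaussian noise gives the lower bound.

The second corollary depends only on an intrinsic dimension.

**Corollary 3.6.** Assume (3.5). Suppose that, for some $d\ge1$ and $c_0>0$,
$$
\rho(B(x,t))\ge c_0t^d\qquad\text{for all }x\in\operatorname{supp}\rho,\ 0<t\le1. \tag{3.6}
$$
Put $s=\alpha(d+1)/2$. If $k\asymp n^{d/(2s+d)}$ and $N\ge n/k$, then
$$
E\|\bar f_{k,N}-f^*\|_\rho^2\le C(R^2+\sigma^2)\,n^{-\frac{2s}{2s+d}},
$$
where $C$ does not depend on $n$ or on the ambient dimension $p$.

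Suppose that $\rho$ has a density on $\mathbb S^d$ bounded above and away from zero. Then (3.5) describes $H^{(d+1)/2}(\mathbb S^d)$ for $\alpha=1$ and $H^{d+1}(\mathbb S^d)$ for $\alpha=2$. By interpolation it describes $H^s(\mathbb S^d)$ in between. Corollary 3.6 thus gives the classical minimax rate [30] throughout this range.

### 3.3. Related work

Lower bounds for KI are well developed. Rakhlin and Zhai [26] proved inconsistency for the Laplace kernel, and extensions appear in [7, 14, 17]. The lower bound in Corollary 3.3 is a variant of these results under a weaker condition on $\rho$. Our main contribution is the upper bound.

Earlier upper bounds need additional structure. The analyses in [21, 32] rest on a Gaussian universality ansatz, and [9] assumes sub-Gaussian features. The exact calculations in [2] concern a regular grid. Barzilai and Shamir [1] treat actual kernel features under conditions on the eigenfunctions, but their variance bound for interpolation in fixed dimension diverges with $n$. Theorem 3.2 covers fewer kernels than [1]. For these kernels it removes the growth in $n$, the conditions on $\rho$ and the dependence on the dimension.

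Bagged nearest neighbors attain the Lipschitz minimax rate [5]. Relations between subsampling and ridge regression are known in proportional asymptotics [18, 25], and an exact identity holds for determinantal sampling [10]. Lin, Sun and Wang [19] average spherical interpolants over quasi-uniform blocks. Theorem 3.4 uses ordinary random subsamples, which need not be well separated.

Several ideas in the proofs have earlier sources. The exchangeability argument is Stone's [29]. The inverse-distance weight comes from the work of Mayboroda and Maz'ya [22] on the biharmonic equation in arbitrary domains. Liu, Wang, Wang and Lin [20] use quadrature in place of concentration inequalities in the operator analysis of kernel estimators. Lemma 5.2 does the same, using the control-variate rule of [24]. Lemma 2.2 follows the singularity analysis of Chen and Xu [8].

## 4. Examples

For the kernel $e^{-|x-x'|}$ on $\mathbb R$, only the adjacent data sites $x_-<x<x_+$ contribute to the prediction at $x$. Their weights are
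$$
\frac{\sinh(x_+-x)}{\sinh(x_+-x_-)}\quad\text{and}\quad\frac{\sinh(x-x_-)}{\sinh(x_+-x_-)}. \tag{4.1}
$$
Outside the range of the data, the nearest site $x'$ has weight $e^{-|x-x'|}$.

**Example 4.1 (the factor 2 is optimal).** Let $\rho$ put mass $\epsilon$ at $0$ and spread the rest uniformly over $\{\pm\eta^l:1\le l\le m\}$. Take $f^*=0$, with unit noise variance at $0$ and no noise elsewhere. By (3.3), the excess risk divided by $\sigma^2$ equals $E[J_0\mid x_0=0]$.

Fix $n$ and let $\epsilon,\eta\to0$ and $m\to\infty$. With probability tending to one, $x_1,\dots,x_n$ are distinct and nonzero. By (4.1), the point nearest to $0$ on each occupied half-line gives $x_0$ a weight tending to $1$. The limiting ratio is therefore at least the expected number of occupied half-lines, which is $2(1-2^{-n})$.

**Example 4.2 (smoother kernels fail).** Let $K(x,x')=e^{-|x-x'|^\gamma}$ with $1<\gamma\le2$, and take $f^*=0$ and unit noise variance. Put mass $1/4$ at each of $0$ and $1$, and mass $2^{-l-1}$ at $\delta_l=e^{-l^2}$ for $l\ge1$.

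With probability $4^{-n}2^{-l-1}$, we have $x_1=\delta_l$, $x_2=\dots=x_n=0$, and the test point is $1$. On this event, as $l\to\infty$,
$$
\ell_1(1)=\frac{K(1,\delta_l)-K(0,\delta_l)K(1,0)}{1-K(0,\delta_l)^2}\sim\frac{\gamma}{2e}\,\delta_l^{1-\gamma}.
$$
Since $\sum_l2^{-l}\delta_l^{2-2\gamma}=\infty$, the expected risk is infinite for every $n\ge2$.

**Example 4.3 (boundedness of $f^*$ is not enough).** Use the Laplace kernel on $\mathbb R^2$ with $\tau=1$, and fix $n\ge2$. Put mass $1/n$ at $z=(0,1)$ and spread the rest uniformly over $z_l^\pm=(l/n,\pm\epsilon)$, $1\le l\le n$. Let $f^*(z_l^\pm)=\pm1$ and $f^*(z)=0$, with no noise.

Condition on $z$ not being sampled. Let $O_1$ and $O_2$ be the sets of indices $l$ for which exactly one, respectively both, of $z_l^\pm$ are sampled. We choose a basis for the range of $P_n$. For $l\in O_1$, take the sampled kernel function. For $l\in O_2$, take the average of the two kernel functions and their difference $\psi_l=K_{z_l^+}-K_{z_l^-}$. As $\epsilon\to0$,
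$$
\|\psi_l\|_K^2=4\epsilon+O(\epsilon^2),\qquad \langle\psi_l,K_z\rangle_K=2\epsilon g_l+O(\epsilon^2),
$$
where $g_l=e^{-d_l}/d_l$ and $d_l=|z-(l/n,0)|\le\sqrt2$. The inner products of $\psi_l$ with all other basis elements are $O(\epsilon^2)$.

In the normal equations for $P_nK_z$, divide the rows belonging to the $\psi_l$ by $\epsilon$. The system then converges to an invertible block diagonal one, in which $\psi_l$ has coefficient $g_l/2$. Hence
$$
f_D(z)\longrightarrow\sum_{l\in O_2}g_l+\sum_{l\in O_1}\pm q_l ,
$$
where the $q_l$ depend only on $O_1\cup O_2$. Given $O_1$ and $O_2$, the signs are symmetric, and $E|O_2|\ge cn$. By Jensen's inequality, the expected excess risk for small $\epsilon$ is at least $n^{-1}(1-1/n)^n(c'n)^2\ge c''n$. So $\|f^*\|_K$ in (3.4) cannot be replaced by $\sup|f^*|$.

**Example 4.4 (bagging is not always equivalent to ridge regression).** Use the Laplace kernel on $\mathbb R$ with $\tau=1$ and unit noise variance. For $n\ge64$, put $q=n^{-1/2}$ and $\rho=(1-q)\operatorname{Unif}[0,1/2]+q\delta_1$. Fix $f^*\in\mathcal H$ with $f^*=0$ on $[0,1/2]$ and $f^*(1)=1$.

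If $k\le\sqrt n$, the bias at $1$ is $(1-q)^k$, so the expected excess risk is at least $q/16$.

If $k>\sqrt n$, fix $x\in[1/8,3/8]$. With probability at least $1/2$, a subsample has points within $1/k$ on both sides of $x$. By (4.1), the bagged weights $\bar\ell_i(x)$ are nonnegative and satisfy
$$
E\sum_{i:\,|x_i-x|\le1/k}\bar\ell_i(x)\ge\frac14 .
$$
The expected number of terms is at most $4n/k$. Cauchy–Schwarz gives $E\sum_i\bar\ell_i(x)^2\ge k/(64n)$.

Thus every choice of $k$ and $N$ has expected excess risk at least $cn^{-1/2}$. Tuned kernel ridge regression attains $O(n^{-2/3})$ here by [23], since $\operatorname{tr}T(T+\lambda I)^{-1}=O(\lambda^{-1/2})$ uniformly in $q$. Some condition such as (3.6) is therefore needed in Corollary 3.6.

## 5. Proofs

### 5.1. Matrix representation of the leave-one-out weights

For a positive definite matrix $A$, put $v_j(A)=1/(A^{-1})_{jj}$. For a kernel matrix, this is the squared leave-one-out power function. Schaback's uncertainty relation [27] bounds the smallest eigenvalue of $A$ from above by $v_j(A)$. The next lemma gives a bound in the opposite direction for the Hadamard square.

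**Lemma 5.1.** If $A$ is positive definite, then $A\circ A\succeq\operatorname{diag}(v_j(A)^2)$.

*Proof.* Fix a vector $c$ and put $M=A^{1/2}\operatorname{diag}(c)A^{1/2}$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy $\sum_is_i^2=c^T(A\circ A)c$.

Let $\mathcal I$ be an index set of size $m$, and let $U$ consist of the corresponding columns of $A^{-1/2}$. Then $U^TMU=\operatorname{diag}(c_j)_{j\in\mathcal I}$. Write $U=U_0(U^TU)^{1/2}$, where $U_0$ has orthonormal columns. The singular values of $U_0^TMU_0$ are at most those of $M$, and $U^TU$ is a principal submatrix of $A^{-1}$. Hadamard's determinant inequality gives
$$
\prod_{j\in\mathcal I}|c_j|=\det(U^TU)\,|\det(U_0^TMU_0)|\le\prod_{j\in\mathcal I}v_j(A)^{-1}\prod_{i=1}^ms_i .
$$
So $(|c_j|v_j(A))_j$ is weakly log-majorized by $(s_i)_i$, and the same holds for their squares. Weak log-majorization implies weak majorization [4, Chapter II]. Hence $\sum_jc_j^2v_j(A)^2\le\sum_is_i^2$. ∎

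Suppose for now that $x_0,\dots,x_n$ are distinct. Let $\Phi$ be their kernel matrix, $G=\Phi^{-1}$ and $v_j=1/G_{jj}$. Block inversion gives $w_{ji}=-v_jG_{ji}$.

For $f\in\mathcal H$ and $c=G(f(x_j))_j$, the $j$th residual in (3.2) equals $c_jv_j$, and $c^T\Phi c\le\|f\|_K^2$. By Lemma 5.1, inequality (3.2) follows from
$$
\Phi\circ\Phi\preceq C_K\Phi. \tag{5.1}
$$

For (3.1), relabel so that $i=0$. It suffices to prove that
$$
c_0^2\le C_KY^2,\quad Y^2:=\sum_{j\ge1}\frac{y_j^2}{v_j^2},\qquad\text{whenever }y=\Phi c\text{ and }y_0=0. \tag{5.2}
$$
Indeed, the choice $y_j=G_{0j}v_j^2$ for $j\ge1$ gives $c_0=Y^2=J_0$.

We use the following objects, indexed by $j,l\ge1$:
$$
r_j=|x_j-x_0|,\qquad b_{jl}=r_j+r_l-|x_j-x_l|,
$$
$$
\Xi_{jl}=\langle x_j-x_0,x_l-x_0\rangle,\qquad B_{jl}=\Phi_{jl}-\frac{\Phi_{j0}\Phi_{0l}}{\Phi_{00}}.
$$
The matrix $B$ is a Schur complement of $\Phi$, so $v_j(B)=v_j$. It is also the Gram matrix of the projections of $K_{x_j}-K_{x_0}$ onto the orthogonal complement of $K_{x_0}$. Therefore
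$$
B\circ B\succeq\operatorname{diag}(v_j^2),\qquad B\preceq\big(\langle K_{x_j}-K_{x_0},K_{x_l}-K_{x_0}\rangle_K\big)_{j,l}. \tag{5.3}
$$
Finally, expanding $(r_j+r_l-b_{jl})^2=r_j^2+r_l^2-2\Xi_{jl}$ gives the key identity
$$
\Gamma_{jl}:=(r_j+r_l)b_{jl}=\tfrac12b_{jl}^2+r_jr_l+\Xi_{jl}. \tag{5.4}
$$
Below we repeatedly use the Schur product theorem, by which entrywise multiplication with a positive semidefinite matrix preserves $\preceq$.

### 5.2. Proof of Theorem 3.1

**Type (L).** Rescale the points so that $\tau=1$. For $a>0$,
$$
\frac{e^{-a|x-x'|}}{a}=\frac1{2\sqrt\pi}\int_0^\infty e^{-t|x-x'|^2}e^{-a^2/(4t)}\,t^{-3/2}\,dt .
$$
Gaussian kernels are positive semidefinite, so the kernel on the left decreases with $a$ in the order $\preceq$. Comparing $a=2$ with $a=1$ proves (5.1) with $C_K=2$.

Comparing $a=1$ with $a\to0$ shows that
$$
\xi^T\Phi\xi\le-\sum_{j,l\ge0}\xi_j\xi_l|x_j-x_l|\qquad\text{whenever }\sum_{j\ge0}\xi_j=0 .
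$$
After eliminating $\xi_0$, this says that the Gram matrix in (5.3) is at most $b$. Hence $0\preceq B\preceq b$.

Since $B_{jl}=e^{-r_j-r_l}(e^{b_{jl}}-1)$, identity (5.4) yields
$$
(r_j+r_l)B_{jl}=\tfrac12b_{jl}B_{jl}+e^{-r_j-r_l}(r_jr_l+\Xi_{jl})\sum_{m\ge0}\frac{b_{jl}^m}{(m+1)!}.
$$
Every term on the right defines a positive semidefinite matrix. In the series we keep only the term $r_jr_l$ with $m=0$. Using $b\circ B\succeq B\circ B$ and (5.3), we obtain
$$
\big((r_j+r_l)B_{jl}\big)_{j,l}\succeq\tfrac12\operatorname{diag}(v_j^2)+qq^T,\qquad q_j=r_je^{-r_j}. \tag{5.5}
$$

Now let $y=\Phi c$ with $y_0=0$, and put $t_j=c_j/r_j$ for $j\ge1$. Then $c_0=-\sum_{j\ge1}c_je^{-r_j}=-q^Tt$ and $y_j=\sum_{l\ge1}B_{jl}r_lt_l$. By (5.5),
$$
2\sum_jt_jy_j=\sum_{j,l}t_jt_l(r_j+r_l)B_{jl}\ge\tfrac12\sum_jt_j^2v_j^2+c_0^2 .
$$
Since $2t_jy_j-\frac12t_j^2v_j^2\le2y_j^2/v_j^2$, this proves (5.2) with $C_K=2$.

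**Type (S).** Here $C$ denotes constants that depend only on $(a_m)$. We have $a_m\asymp(m+1)^{-3/2}$, so $\sum_{l\le m}a_la_{m-l}\le Ca_m$. This proves (5.1).

On the sphere,
$$
\Lambda(x,x'):=2-|x-x'|=\sum_{m\ge0}\beta_m\langle x,x'\rangle^m,
$$
where all $\beta_m>0$ and $\beta_m=(2\pi)^{-1/2}m^{-3/2}+O(m^{-5/2})$. Multiplying $K$ by a constant does not affect (5.2). We may therefore assume that
$$
|a_m-\beta_m|\le C(m+1)^{-5/2}. \tag{5.6}
$$

Let $\Xi^{(m)}$ be the Gram matrix of the tensors $x_j^{\otimes m}-x_0^{\otimes m}$, $j\ge1$, so that $\Xi^{(1)}=\Xi$. Then
$$
b_{jl}=\Lambda_{jl}-\Lambda_{j0}-\Lambda_{0l}+\Lambda_{00}=\sum_m\beta_m\Xi^{(m)}_{jl}.
$$
It follows that $\Xi\preceq Cb$. By (5.3), also $B\preceq\sum_ma_m\Xi^{(m)}\preceq Cb$. Splitting each feature vector of $\Lambda$ into its value at $x_0$ and its increment gives $(\Lambda_{jl})_{j,l\ge1}\preceq2b+4\mathbf 1\mathbf 1^T$. Together with (5.3) and (5.4), these bounds imply
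$$
\operatorname{diag}(v_j^2)\preceq C\Gamma,\qquad (\Lambda_{jl})_{j,l\ge1}\circ\Xi\preceq C\Gamma,\qquad rr^T\preceq\Gamma. \tag{5.7}
$$

Let $y=\Phi c$ with $y_0=0$, and again put $t_j=c_j/r_j$. Define
$$
\Theta=t^T\Gamma t,\qquad \mathcal E=c^T\Phi c,\qquad \mu=\sum_{j\ge1}c_j,
$$
$$
M_m=\sum_{j\ge0}c_jx_j^{\otimes m},\qquad Z_m=\sum_{j\ge1}t_j\big(x_j^{\otimes m}-x_0^{\otimes m}\big).
$$
Since $\mathcal E=\sum_ma_m\|M_m\|^2$, we have $M_0^2\le C\mathcal E$. By (5.7), $\mu^2\le\Theta$. Lemma 5.1 and (5.1) give
$$
\mathcal E=\sum_{j\ge1}c_jy_j\le Y\Big(\sum_jc_j^2v_j^2\Big)^{1/2}\le CY\sqrt{\mathcal E},
$$
so $\sqrt{\mathcal E}\le CY$.

It remains to bound $\Theta$. Because $y_0=0$,
$$
\sum_{j\ge1}t_jy_j=\sum_{j\ge1}t_j(y_j-y_0)=\sum_ma_m\langle Z_m,M_m\rangle .
$$
With the convention $b_{j0}=0$, we have $\Lambda_{jl}-\Lambda_{0l}=b_{jl}-r_j$ for all $l\ge0$. Hence
$$
\sum_m\beta_m\langle Z_m,M_m\rangle=\sum_{j\ge1}\sum_{l\ge0}t_jc_l(b_{jl}-r_j)=\tfrac12\Theta-\mu M_0 .
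$$

To compare these two series, put $U_l=\sum_{j\ge1}t_j\,x_j^{\otimes l}\otimes(x_j-x_0)$. Telescoping gives $Z_m=\sum_{l<m}U_l\otimes x_0^{\otimes(m-1-l)}$, so $\|Z_m\|^2\le m\sum_{l<m}\|U_l\|^2$. By (5.7),
$$
\sum_{m\ge1}m^{-7/2}\|Z_m\|^2\le C\sum_{l\ge0}\beta_l\|U_l\|^2=C\sum_{i,j\ge1}t_it_j\Lambda_{ij}\Xi_{ij}\le C\Theta .
$$
Now (5.6), $Z_0=0$ and Cauchy–Schwarz show that the two series differ by at most
$$
C\Big(\sum_{m\ge1}m^{-7/2}\|Z_m\|^2\Big)^{1/2}\Big(\sum_{m\ge1}m^{-3/2}\|M_m\|^2\Big)^{1/2}\le C\sqrt{\Theta\mathcal E}.
$$
The first bound in (5.7) gives $\sum_jt_jy_j\le CY\sqrt\Theta$. Altogether,
$$
\tfrac12\Theta\le CY\sqrt\Theta+|\mu M_0|+C\sqrt{\Theta\mathcal E}\le CY\sqrt\Theta .
$$
Thus $\sqrt\Theta\le CY$, and $|c_0|=|M_0-\mu|\le CY$. This proves (5.2).

**Repeated points.** We may assume $C_K\ge2$. At a repeated site, the leave-one-out prediction is the average of the remaining labels at that site. Its residual in (3.2) is zero, and it gives no weight to other sites. At every other site, the residual is the same as for the set of distinct sites. This proves (3.2), and also (3.1) when $x_i$ is not repeated.

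If $x_i$ has multiplicity $m\ge2$, its own site contributes $1/(m-1)$ to $J_i$, and the other sites contribute at most $C_K/m^2$. The total is at most $1+C_K/4\le C_K$. ∎

### 5.3. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Use $x_0$ as the test point, so that $\ell_i(x_0)=w_{0i}$. Given the inputs, the noise variables are independent and centered. The left side of (3.3) therefore equals $\sum_{i\ge1}E[w_{0i}^2\sigma^2(x_i)]$. Exchanging $x_0$ and $x_i$ in the $i$th term turns this into $E[\sigma^2(x_0)J_0]$, and (3.1) applies.

The remaining part of the excess risk is $E\big(f^*(x_0)-\sum_{i\ge1}w_{0i}f^*(x_i)\big)^2$. By exchangeability, it is the expectation of the left side of (3.2) divided by $n+1$. ∎

*Proof of Corollary 3.3.* Only the lower bound remains. Fix a doubling point $x$. Since $x$ lies in the support and is not an atom, for large $n$ there are radii $t_n\to0$ with
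$$
\rho(B(x,t_n))\le1/n<\rho(B(x,2t_n)).
$$
The order of the Sobolev space $\mathcal H$ exceeds half the dimension of its domain by $1/2$. Rescaling a smooth bump therefore gives $\varphi\in\mathcal H$, supported in $B(x,t_n)$, with $0\le\varphi\le1$, $\varphi(x)=1$ and $\|\varphi\|_K^2\le C/t_n$.

Suppose that exactly one sample $x_i$ lies in $B(x,t_n)$, and that $|x_i-x|\le\eta t_n$. Then
$$
|1-\ell_i(x)\varphi(x_i)|=|\langle\varphi,(I-P_n)K_x\rangle_K|\le\|\varphi\|_K\|K_x-K_{x_i}\|_K\le C\sqrt\eta .
$$
For a small fixed $\eta$, this forces $\ell_i(x)\ge1/2$.

By doubling, $\rho(B(x,\eta t_n))\ge c(x)/n$ for large $n$, with $c(x)>0$. The event above then has probability at least $c(x)(1-1/n)^{n-1}\ge c(x)/e$. Hence $\liminf_nE\sum_i\ell_i(x)^2>0$ on a set of positive measure. Fatou's lemma and $\inf_x\sigma^2(x)>0$ complete the proof. ∎

### 5.4. Proofs of Theorem 3.4 and its corollaries

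Let $S:\mathcal H\to L^2(\rho)$ be the inclusion map, so that $T=S^*S$. Put $Q=E[I-P_k]$, which satisfies $0\preceq Q\preceq I$.

**Lemma 5.2.** $\|Q^{1/2}T^{1/2}\|^2=\|SQS^*\|\le\lambda_k$.

*Proof.* The first two quantities both equal $\|Q^{1/2}TQ^{1/2}\|$. Fix $g\in L^2(\rho)$ and put $m=\lfloor k/2\rfloor$. Approximate $S^*g=\int g(x)K_x\,d\rho(x)$ by the quadrature rule
$$
\hat q=P_mS^*g+\frac1{k-m}\sum_{i=m+1}^kg(x_i)(I-P_m)K_{x_i}.
$$
This element lies in the range of $P_k$. Given $x_1,\dots,x_m$, the summands are independent with mean $(I-P_m)S^*g$. Therefore
$$
\begin{aligned}
\langle SQS^*g,g\rangle_\rho&=E\|(I-P_k)S^*g\|_K^2\le E\|S^*g-\hat q\|_K^2\\
&\le\frac1{k-m}\int g(x)^2\,E\|(I-P_m)K_x\|_K^2\,d\rho(x)\le\lambda_k\|g\|_\rho^2 .\qquad∎
\end{aligned}
$$

*Proof of Theorem 3.4.* Each $f_{D_l}$ is square integrable by Theorem 3.2 and has mean $f^*-Qf^*$. Put $\theta=\alpha-1$. The Cordes inequality [12] states that $\|A_1^\theta A_2^\theta\|\le\|A_1A_2\|^\theta$ for positive operators $A_1,A_2$ and $0\le\theta\le1$. With $Q\preceq I$ and Lemma 5.2, it bounds the bias by
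$$
\|Qf^*\|_\rho\le\|T^{1/2}Q^{1/2}\|\,\|Q^{\theta/2}T^{\theta/2}\|\,R\le\lambda_k^{\alpha/2}R .
$$

Let $V=E\|f_{D_1}-Ef_{D_1}\|_\rho^2$. Since $\|T\|\le1$, we have $\|f^*\|_K\le R$. Theorem 3.2 then gives $V\le C_K(\sigma^2+R^2/(k+1))$.

The conditional mean $E[\bar f_{k,N}\mid D]$ is a U-statistic of order $k$. Its variance is at most $(k/n)V$, by Hoeffding's variance bound [15] applied to each coordinate in an orthonormal basis of $L^2(\rho)$. Given $D$, the bags are independent, so they add at most $V/N$ to the variance. Adding the squared bias proves the theorem. ∎

*Proofs of Corollaries 3.5 and 3.6.* If $N\ge n/k$, the variance term in Theorem 3.4 is at most $2C_K(k\sigma^2+R^2)/n$. Corollary 3.5 follows from $\lambda_k\le2/k$.

Under (3.6), for $x\in\operatorname{supp}\rho$ and $m\ge1$,
$$
E\|(I-P_m)K_x\|_K^2\le C\,E\min\Big\{1,\min_{i\le m}|x-x_i|\Big\}\le C\int_0^1e^{-c_0mt^d}\,dt\le C(c_0m)^{-1/d}.
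$$
Here $C$ depends only on $\tau$ or on the coefficients of the kernel. Hence $\lambda_k^\alpha\le Ck^{-2s/d}$, and the stated choice of $k$ gives Corollary 3.6. ∎

### 5.5. Proof of Lemma 2.2

The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative and sum to $1$. Moreover, $\kappa_1(u)=1/\pi+u/2+\cdots$ is not a polynomial. So all coefficients of $\Sigma_1=\kappa_1((1+u)/2)$ are positive. By induction, the same holds for $\Sigma_l$ and $F_l$ for all $l\ge1$, and $\Sigma_l(1)=1$, $F_l(1)=l+1$.

In particular, $|\Sigma_l(u)|<1$ for $l\ge0$, $|u|\le1$ and $u\ne1$. By induction, $F_L$ is analytic at every such $u$.

Near $\zeta=0$, the functions
$$
\kappa_0(1-\zeta^2)=1-\tfrac2\pi\arcsin(\zeta/\sqrt2),\qquad \kappa_1(1-\zeta^2)=1-\zeta^2+O(\zeta^3)
$$
extend analytically from $\zeta>0$. Put $z=\sqrt{1-u}$. Induction shows that $\Sigma_l=1-z^2h_l(z)$, with $h_l$ analytic near $0$ and $h_l(0)=1/2$. It also shows that $F_L$ is analytic in $z$ near $0$, with
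$$
F_L=L+1-\frac{L(L+1)}{2\pi}\,z+c_Lz^2+O(z^3).
$$
The transfer theorem [11, Theorems VI.1 and VI.3] applies to functions with this analytic continuation. The term $-z$ has Taylor coefficients $(2\sqrt\pi)^{-1}m^{-3/2}+O(m^{-5/2})$, the term $z^2$ is a polynomial, and the remainder has coefficients $O(m^{-5/2})$. This is condition (S). ∎

## References

1. D. Barzilai and O. Shamir, Generalization in kernel regression under realistic assumptions, ICML, 2024.
2. D. Beaglehole, M. Belkin and P. Pandit, On the inconsistency of kernel ridgeless regression in fixed dimensions, SIAM J. Math. Data Sci., 2023.
3. M. Belkin, S. Ma and S. Mandal, To understand deep learning we need to understand kernel learning, ICML, 2018.
4. R. Bhatia, *Matrix Analysis*, Springer, 1997.
5. G. Biau, F. Cérou and A. Guyader, On the rate of convergence of the bagged nearest neighbor estimate, J. Mach. Learn. Res., 2010.
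6. A. Bietti and F. Bach, Deep equals shallow for ReLU networks in kernel regimes, ICLR, 2021.
7. S. Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, COLT, 2022.
8. L. Chen and S. Xu, Deep neural tangent kernel and Laplace kernel have the same RKHS, ICLR, 2021.
9. T. S. Cheng, A. Lucchi, A. Kratsios and D. Belius, Characterizing overfitting in kernel ridgeless regression through the eigenspectrum, ICML, 2024.
10. M. Fanuel, J. Schreurs and J. Suykens, Diversity sampling is an implicit regularization for kernel methods, SIAM J. Math. Data Sci., 2021.
11. P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.
12. T. Furuta, Norm inequalities equivalent to Löwner–Heinz theorem, Rev. Math. Phys., 1989.
13. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.
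14. M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension, NeurIPS, 2023.
15. W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist., 1948.
16. A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS, 2018.
17. K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar, Harmful overfitting in Sobolev spaces, arXiv:2602.00825, 2026.
18. D. LeJeune, H. Javadi and R. Baraniuk, The implicit regularization of ordinary least squares ensembles, AISTATS, 2020.
19. S.-B. Lin, X. Sun and D. Wang, Distributed uncertainty quantification of kernel interpolation on spheres, arXiv preprint, 2023.
20. X. Liu, J. Wang, D. Wang and S.-B. Lin, Weighted spectral filters for kernel interpolation on spheres: Estimates of prediction accuracy for noisy data, arXiv:2401.08364, 2024.
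21. N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting, NeurIPS, 2022.
22. S. Mayboroda and V. Maz'ya, Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation, Invent. Math., 2009.
23. J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, C. R. Math., 2022.
24. C. Oates, M. Girolami and N. Chopin, Control functionals for Monte Carlo integration, J. R. Stat. Soc. B, 2017.
25. P. Patil and J.-H. Du, Generalized equivalences between subsampling and ridge regularization, NeurIPS, 2023.
26. A. Rakhlin and X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, COLT, 2019.
27. R. Schaback, Error estimates and condition numbers for radial basis function interpolation, Adv. Comput. Math., 1995.
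28. I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc., 1938.
29. C. J. Stone, Consistent nonparametric regression, Ann. Statist., 1977.
30. C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist., 1982.
31. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
32. L. Zhou, J. Simon, G. Vardi and N. Srebro, An agnostic view on the cost of overfitting in (kernel) ridge regression, ICLR, 2024.
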